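\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cent}{cent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The resolution limit of local sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

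\begin{abstract}
We determine how close clusters can be if sum-of-norms clustering with exponential weights is to classify $N$ samples exactly and locate the centroids. For the stochastic ball model in dimension $d\ge5$, no gap is needed: the balls may touch. For $2\le d\le4$, recovery is possible if and only if the gap is much larger than $N^{-(d+3)/(4d+2)}$. The same holds for non-convex clusters with nondegenerate contacts at which the mean curvatures agree. When the mean curvatures differ, the threshold is $N^{-2/(d+2)}$, up to a logarithm. For $d\ge3$, all these gaps are far smaller than the distance between neighboring datapoints.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and informal description of the results}

Let $X_1,\dots,X_N$ be independent samples from a probability measure $\mu$ on $\R^d$, $d\ge2$, carried by disjoint connected open sets $U_1,\dots,U_L$. We call these sets the clusters, and wish to tell from the sample which datapoints share a cluster. Sum-of-norms clustering \cite{PDSD,HVBJ,LOL} does this by convex optimization. Its local version, studied by Dunlap and Mourrat \cite{DM2}, computes the unique minimizer $u\in(\R^d)^N$ of
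\begin{equation}\label{e.J}
J(u):=\frac1N\sum_{i=1}^N|u_i-X_i|^2+\frac{\la\ga}{N^2}\sum_{i,j=1}^NK(X_i,X_j)|u_i-u_j|,\qquad K(x,y):=\ga^d\e^{-\ga|x-y|},
\end{equation}
and groups $X_i$ with $X_j$ when $u_i=u_j$. The parameter $\la$ sets the strength of the attraction between datapoints, and $\ga^{-1}$ sets its range.

A clustering method is commonly judged by how small a gap
\[
\Delta:=\min_{k\ne\ell}\dist(U_k,U_\ell)
\]
it tolerates. The standard test case is the stochastic ball model \cite{NW,ABC}, in which we take $\mu$ to be uniform on $L$ disjoint unit balls. With constant weights, sum-of-norms clustering fails on two balls once $\Delta$ is below a positive constant \cite{DM1}. With the weights in \eqref{e.J}, it is shown in \cite{DM2} that for every fixed $\Delta>0$ the points $u_i$ approach the centroids of the clusters in mean square, for balls and more generally for ``effectively star-shaped'' sets. That estimate does not assert that any two $u_i$ coincide, and it is informative only when $N\gg\Delta^{-d}$, so that the gap exceeds the typical distance $N^{-1/d}$ between neighboring datapoints. Its authors also expected the necessary number of datapoints to grow as the balls approach each other.

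We find the actual relation between $N$ and $\Delta$, for exact recovery. The expectation just mentioned is correct in dimensions $2$, $3$ and $4$, where the critical gaps are $N^{-1/2}$, $N^{-3/7}$ and $N^{-7/18}$ respectively. It is incorrect for $d\ge5$. In these dimensions, the choice
\begin{equation}\label{e.choice}
\ga=N^{1/(d+6)},\qquad\la=\ga^2/\log N
\end{equation}
classifies every datapoint correctly with probability tending to one, uniformly in $\Delta\ge0$. In particular, the balls may touch.

The results are not specific to balls. We allow Lipschitz clusters, not necessarily star-shaped, that come close to one another at finitely many smooth nondegenerate ``necks''. For a uniform density, the thresholds are the same as for balls if the two boundaries have the same mean curvature at each neck. If the mean curvatures differ, the threshold is $N^{-2/(d+2)}$ up to a logarithm, which for $d\ge3$ is still much less than $N^{-1/d}$.

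The exact recovery guarantees that we know for other convex relaxations in the stochastic ball model assume a positive gap that is fixed as $N\to\infty$. For the semidefinite relaxation of $K$-means, a gap of order $L^2/d$ \cite{IMPV} or $\sqrt{L/d}$ \cite{LLLSW} suffices. The linear program of \cite{DK} separates two balls if $\Delta>\sqrt3-1$. Del Pia and Ma \cite{DPM}, correcting \cite{ABC}, showed that the $K$-medians linear program can fail for disjoint balls, but that it succeeds for every fixed $\Delta>0$ if the density decreases away from the centers. For general shapes, the guarantees for methods based on neighborhood graphs ask for a gap of order $(\log N/N)^{1/d}$ \cite{AC}. For sum-of-norms clustering with general weights, deterministic sufficient conditions for exact recovery are given in \cite{STY}, and mean-square bounds in terms of the graph of weights in \cite{RX}.

\subsection{Precise statements and proof strategy}

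Fix $d,L\ge2$, a number $\Lambda\ge1$, and bounded connected open sets $V_1,\dots,V_L\subseteq\R^d$ with Lipschitz boundaries. Unless stated otherwise, the constants $c,C\in(0,\infty)$ depend only on these data. In particular, they never depend on $\Delta$. We write $x=(x',x_d)\in\R^{d-1}\times\R$, and set
\[
\cent_\mu(U):=\frac1{\mu(U)}\int_Ux\dif\mu(x),\qquad\tau(x):=\dist\Big(x,\bigcup_{k\ne\ell}U_k\Big)\quad\text{for }x\in U_\ell.
\]

\begin{defn}\label{d.adm}
A probability measure $\mu$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] We have $\mathrm d\mu=\rho\1_{U_1\cup\dots\cup U_L}\dif x$, where the $U_\ell\subseteq B_\Lambda(0)$ are disjoint congruent copies of the $V_\ell$, $\|\rho\|_{C^4(\R^d)}\le\Lambda$, and $\rho\ge\Lambda^{-1}$. The centroids of the clusters are at least $\Lambda^{-1}$ apart.
\item[(A2)] There is a set $P\subseteq B_\Lambda(0)$ of points at least $2\Lambda^{-1}$ apart, called \emph{necks}, such that $\tau(x)\ge\Lambda^{-1}\min(1,\dist(x,P)^2)$.
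\item[(A3)] For each $p\in P$, the ball $B_{1/\Lambda}(p)$ meets exactly two clusters, denoted by $U_+$ and $U_-$. In suitable orthonormal coordinates centered at $p$, they coincide in this ball with $\{x_d>f_+(x')\}$ and $\{x_d<f_-(x')\}$, where $\|f_\pm\|_{C^4(\R^{d-1})}\le\Lambda$ and, for some $\delta_p\ge0$,
\[
f_\pm(0)=\pm\delta_p/2,\qquad\nabla f_\pm(0)=0,\qquad\nabla^2(f_+-f_-)\ge\Lambda^{-1}I\ \text{ on }\{|x'|\le\Lambda^{-1}\}.
\]
\end{enumerate}
We call $\delta_p$ the \emph{width} of the neck, and define its \emph{imbalance} by
\[
b_p:=2\partial_d\log\rho(p)-\tfrac12\tr\nabla^2(f_++f_-)(0).
\]
We put $\beta:=\max_{p\in P}|b_p|$, with $\beta=0$ if $P$ is empty.
\end{defn}

For constant $\rho$, the imbalance is proportional to the difference between the mean curvatures of the two clusters. The uniform measure on any $L$ disjoint open unit balls contained in $B_R(0)$ is admissible with $\beta=0$, for a $\Lambda$ that depends only on $d,L,R$. The necks are then the midpoints of the pairs of balls at distance at most $\Lambda^{-1}$.

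Our first theorem says that all datapoints are fused exactly with their cluster, except possibly those within a distance of order $\theta$ from another cluster. The length $\theta$ is at most $C\ga^{-2}$, and thus much shorter than the range of the weights.

\begin{thm}\label{t.main}
There is $C<\infty$ such that the following holds. Let $\mu$ be admissible, $N\ge3$, $1\le s\le\log N$, $\la\ge C$, and $C\le\ga\le C^{-1}(N/\log N)^{1/(d+2)}$. Set
\begin{equation}\label{e.theta}
\theta:=\frac1{\la\ga^2}+\frac\beta{\ga^2}+\Big(\frac{s\ga^{d-2}}N\Big)^{1/2}+\frac1{\ga^4}+\frac{\ga^d\log N}N.
\end{equation}
With probability at least $1-C\e^{-s}$, there are $y_1,\dots,y_L\in\R^d$ such that the minimizer of \eqref{e.J} satisfies
\[
u_i=y_\ell\quad\text{whenever }X_i\in U_\ell\text{ and }\tau(X_i)>C\theta,
\]
and $|y_\ell-\cent_\mu(U_\ell)|\le C\la\ga^{-(d-1)/2}$ for every $\ell$.
\end{thm}

To state the thresholds, we let the admissible measure $\mu$ vary with $N$. We say that \emph{recovery is possible} if there are deterministic $\ga_N>0$, and $\la_N>0$ that may depend on the sample, such that with probability tending to one the minimizer takes a single value $y_\ell$ on each cluster $U_\ell$, and $\max_\ell|y_\ell-\cent_\mu(U_\ell)|\to0$ in probability. The $y_\ell$ are then distinct with probability tending to one, so the partition produced is exactly the true one.

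\begin{thm}\label{t.sharp}
\leavevmode
\begin{enumerate}
\item If $\beta=0$ and $d\ge5$, then recovery is possible for all gaps $\Delta\ge0$. With the parameters \eqref{e.choice}, the probability of not producing the true partition is at most
\[
CN^{-(d-4)/(d+6)}(\log N)^{(d+1)/2}.
\]
\item If $\beta=0$ and $2\le d\le4$, then recovery is possible if and only if
\[
N^{(d+3)/(4d+2)}\Delta\to\infty.
\]
\item For every $d\ge2$ and every $\beta$, recovery is possible if $\Delta\ge C(\log N/N)^{2/(d+2)}$. It is not possible if there are necks $p=p_N$ with $\liminf|b_p|>0$ and $\delta_p=O(N^{-2/(d+2)})$.
\end{enumerate}
\end{thm}

The negative statements cover all ranges of $\la$ and $\ga$. They concern the method \eqref{e.J}, and are not information-theoretic bounds. Their proofs use the requirement on the $y_\ell$, though only to know that these points stay a fixed distance apart. We do not know whether the logarithm in part (3) is needed.

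The exponents can be understood by looking at a single datapoint at depth $\sigma$ on one side of a neck. Both clusters attract it with weights of order one, and its own cluster wins by a margin of order $\ga\sigma$. This margin has to exceed three quantities: the pull $(\la\ga)^{-1}$ of the first term of \eqref{e.J}, a bias $\beta\ga^{-1}$, and the sampling noise $(\ga^d/N)^{1/2}$. These give the first three terms of \eqref{e.theta}. Moreover, the $y_\ell$ can stay apart only if $\la\lesssim\ga^{(d-1)/2}$. Optimizing these constraints for $\beta=0$ gives the depth $N^{-(d+3)/(4d+2)}$. Even when the clusters touch, the shallowest datapoint has depth of order $N^{-2/(d+1)}$, and this is the larger of the two lengths exactly when $d\ge5$.

The main work is to show that no larger group of datapoints breaks away either. In \cite{DM2}, the weights are truncated so that distinct clusters do not interact. This is not possible here, since near a neck the pull of the other cluster uses up almost all the cohesion that is available. We construct instead an antisymmetric function of pairs of points that carries this pull into the interior of the cluster. Such functions are the usual dual certificates for sum-of-norms clustering \cite{CGR,DM1}. Ours is built from a foliation, an idea that we take from the calibrations of nonlocal perimeters of Cabr\'e \cite{Cab} and Pagliari \cite{Pag}. The leaves are translates of the surface midway between the two clusters, bent toward the other cluster so that the flux spreads as it moves inward. We confine most of the flux to a thin tube, where it can be absorbed by a discrete Sobolev inequality.

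\subsection{Outline of the paper}
Section~\ref{s.basic} computes the margin near a neck and collects estimates on the sample. The calibration is constructed in Section~\ref{s.cal}. Theorems~\ref{t.main} and~\ref{t.sharp} are proved in Sections~\ref{s.main} and~\ref{s.sharp} respectively.

\section{Basic properties of the necks and of the sample}\label{s.basic}

We write $\mu_N:=\frac1N\sum_i\delta_{X_i}$ and $K_{ij}:=K(X_i,X_j)$. For a Borel set $E\subseteq\R^d$, which need not lie in the support of $\mu$, we define
\begin{equation}\label{e.tail}
K_x(E):=\int_EK(x,y)\rho(y)\dif y,\qquad\text{so that}\qquad K_x(E)\le C\e^{-\ga\dist(x,E)/2}.
\end{equation}
Near a neck $p$ we use the coordinates of (A3), and write $B_r:=B_r(p)$ and $\delta:=\delta_p$. Reversing the last coordinate exchanges $U_+$ and $U_-$ and changes the sign of $b_p$, so it is enough to state estimates for $U_+$. Let
\[
m:=\tfrac12(f_++f_-),\qquad h:=\tfrac12(f_+-f_--\delta),\qquad\sigma(x):=x_d-m(x').
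\]
In $B_{1/\Lambda}$ we have $U_\pm=\{\pm\sigma>\delta/2+h\}$, as well as $c|x'|^2\le h(x')\le C|x'|^2$ and $|m(x')|\le C|x'|^2$. Hence
\begin{equation}\label{e.sigma}
\delta+|x_d|+|x|^2\le C\sigma(x)\qquad\text{for }x\in U_+\cap B_{1/\Lambda}.
\end{equation}
The point $(x',f_-(x'))$ is within $2\sigma(x)$ of $x$, and $\sigma$ is Lipschitz and negative on $U_-\cap B_{1/\Lambda}$. Therefore
\begin{equation}\label{e.tau}
c\sigma(x)\le\tau(x)\le2\sigma(x)\qquad\text{for }x\in U_+\cap B_c.
\end{equation}
By (A2), \eqref{e.sigma} and \eqref{e.tau}, for $t\le c$ the set $\{\tau\le t\}$ is covered by the boxes $\{|x'|\le C\sqrt t,\ |x_d|\le Ct\}$, one for each neck. Thus, for all $t>0$,
\begin{equation}\label{e.vol}
\mu(\tau\le t)\le Ct^{(d+1)/2}.
\end{equation}

We next compute the margin by which $U_+$ outweighs $U_-$. Put
\[
k_0:=\int_{\R^{d-1}}\e^{-|v|}\dif v,\qquad k_1:=\int_{\R^{d-1}}\e^{-|v|}v_1^2\dif v=\int_{\R^d}\e^{-|y|}(y_d)_+\dif y.
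\]
(Both expressions for $k_1$ equal $d!$ times the volume of the unit ball of $\R^{d-1}$.)

\begin{lem}\label{l.margin}
For $\ga\ge1$, $x\in U_+\cap B_{1/(2\Lambda)}$ and $\sigma=\sigma(x)$, we have
\[
K_x(U_+)-K_x(U_-)=\rho(p)\big(2k_0\ga\sigma+k_1b_p\ga^{-1}\big)+O\big(\ga^2\sigma^2+\ga\sigma^{3/2}+\ga^{-1}\sigma^{1/2}+\ga^{-3}\big).
\]
\end{lem}

\begin{proof}
By \eqref{e.tail}, at the cost of $O(\e^{-c\ga})$ we may replace $U_+$ by the whole region above the graph of $f_+$, and $U_-$ by the whole region below the graph of $f_-$. The left side then becomes
\begin{equation}\label{e.split}
\int_{\R^d}K(x,y)\sgn(y_d-x_d)\rho(y)\dif y+\sum_\pm\int_{\R^{d-1}}\int_{f_\pm(y')}^{x_d}K(x,y)\rho(y)\dif y_d\dif y'.
\end{equation}
In the first term, expand $\rho$ about $x$. The terms of orders zero and two cancel, which leaves
\[
2k_1\ga^{-1}\partial_d\rho(x)+O(\ga^{-3})=2k_1\ga^{-1}\partial_d\rho(p)+O(\ga^{-1}\sigma^{1/2}+\ga^{-3}).
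\]

In the second term, write $v=y'-x'$. By \eqref{e.sigma}, both the length $a$ of the inner interval and the values of $|y_d|$ on it are at most $C(\sigma+|v|^2)$. On this interval, $0\le|x-y|-|v|\le\min(a,a^2/|v|)$. Replacing $K(x,y)$ by $\ga^d\e^{-\ga|v|}$ therefore changes the inner integral by at most
\[
C\ga^{d+1}\e^{-\ga|v|}\min(a^2,a^3/|v|)\le C\ga^{d+1}\e^{-\ga|v|}(\sigma^2+|v|^5).
\]
Replacing $\rho(y)$ by $\rho(y',0)$ changes it by at most $C\ga^d\e^{-\ga|v|}(\sigma+|v|^2)^2$. Up to $O(\ga^2\sigma^2+\ga^{-3})$, the second term of \eqref{e.split} is thus
\[
2\ga^d\int_{\R^{d-1}}\e^{-\ga|v|}F(x'+v)\dif v=2k_0\ga F(x')+k_1\ga^{-1}\tr\nabla^2F(x')+O(\ga^{-3}),
\]
where $F(y'):=\rho(y',0)(x_d-m(y'))$ is bounded in $C^4$. We conclude by noting that $F(x')=\rho(p)\sigma+O(\sigma^{3/2})$ and $\nabla^2F(x')=-\rho(p)\nabla^2m(0)+O(\sigma^{1/2})$.
\end{proof}

For $\Omega\subseteq\R^d$ and $v\in(\R^d)^N$, define
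\[
\mathcal E_\Omega(v):=\frac\ga{N^2}\sum_{X_i,X_j\in\Omega}K_{ij}|v_i-v_j|.
\]
We write $Y_{1/\ga}$ for the open $\ga^{-1}$-neighborhood of a set $Y$. The second part of the next lemma is proved by a standard kernel interpolation; see \cite{GMT} for related estimates.

\begin{lem}\label{l.sample}
Let $\ga\ge1$ and $N\ge3$ satisfy $\ga^{d+2}\log N\le N$. Let $\Omega\subseteq U_\ell$ be a bi-Lipschitz image of $U_\ell$, and allow constants to depend on the bi-Lipschitz constant. With probability at least $1-C/N$, the following hold.
\begin{enumerate}
\item We have $\mu_N(\tau\le t)\le Ct^{(d+1)/2}$ for all $t\ge\ga^{-1}$, and
\[
\frac1{N^2}\sum_{X_i\in U_\ell,\,X_j\notin U_\ell}K_{ij}\le C\ga^{-(d+1)/2}.
\]
If $\ga\ge C$, then at each neck of width at most $\ga^{-1}$,
\[
\frac1{N^2}\sum_{X_i\in U_+,\,X_j\in U_-}K_{ij}\ge c\ga^{-(d+1)/2}.
\]
\item For every $v\in(\R^d)^N$, there is a point $a$ in the convex hull of the $v_i$ such that, for every $Y\subseteq\Omega$,
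\[
\frac1N\sum_{X_i\in Y}|v_i-a|\le C|Y_{1/\ga}|^{1/d}\,\mathcal E_\Omega(v).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $N\ga^{-d}\ge N^{2/(d+2)}$. By Chernoff's inequality and a union bound over nets of mesh $(2\ga)^{-1}$, with probability at least $1-C/N$,
\begin{equation}\label{e.count}
\mu_N(B_{1/\ga}(x))\le C\ga^{-d}\ \ (x\in\R^d),\qquad\mu_N(E\cap B_{1/\ga}(x))\ge c\ga^{-d}\ \ (x\in\overline E),
\end{equation}
for each $E\in\{\Omega,U_1,\dots,U_L\}$. We work on this event.

Covering the boxes used for \eqref{e.vol} by balls of radius $\ga^{-1}$ gives the bound on $\mu_N(\tau\le t)$. For $X_i\in U_\ell$, \eqref{e.count} gives $\frac1N\sum_{X_j\notin U_\ell}K_{ij}\le C\e^{-\ga\tau(X_i)/2}$, and
\[
\int\e^{-\ga\tau/2}\dif\mu_N\le\sum_{k\ge0}\e^{-k/2}\mu_N\big(\tau\le(k+1)/\ga\big)\le C\ga^{-(d+1)/2}.
\]
For the lower bound, choose at least $c\ga^{(d-1)/2}$ points $x'$ with $|x'|\le\ga^{-1/2}$ that are $3/\ga$ apart. For each of them, the two points $(x',f_\pm(x'))$ are within $C/\ga$ of each other. By \eqref{e.count}, the balls of radius $\ga^{-1}$ about these two points contribute at least $c\ga^{-d}$ to the normalized sum. This proves (1).

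For (2), let $\varphi_j(x):=(2-\ga|x-X_j|)_+\1_{\{X_j\in\Omega\}}$ and $\bar v:=\sum_j\varphi_jv_j/\sum_j\varphi_j$. The denominator is at least $cN\ga^{-d}$ on $\Omega$. From
\[
\nabla\bar v=\Big(\sum_j\varphi_j\Big)^{-2}\sum_{j,k}\varphi_k\,(v_j-v_k)\otimes\nabla\varphi_j
\]
we get $\int_\Omega|\nabla\bar v|\le C\mathcal E_\Omega(v)$. Let $a$ be the average of $\bar v$ over $\Omega$. The Sobolev--Poincar\'e inequality gives $\|\bar v-a\|_{L^{d/(d-1)}(\Omega)}\le C\mathcal E_\Omega(v)$. For $X_i\in\Omega$ and $x\in\Omega\cap B_{1/\ga}(X_i)$,
\[
|v_i-a|\le|\bar v(x)-a|+\frac CN\sum_{X_j\in\Omega}K_{ij}|v_i-v_j|.
\]
Averaging over $x$, summing over $X_i\in Y$ and using \eqref{e.count}, we obtain
\[
\frac1N\sum_{X_i\in Y}|v_i-a|\le C\int_{\Omega\cap Y_{1/\ga}}|\bar v-a|+C\ga^{-1}\mathcal E_\Omega(v).
\]
H\"older's inequality completes the proof, since $|Y_{1/\ga}|\ge c\ga^{-d}$ if $Y$ is nonempty.
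\end{proof}

\section{Construction of a calibration}\label{s.cal}

We work at a neck $p$, in the ball $Q:=B_{2r}$, where $r$ is small and will be fixed below. For $\kappa>0$, we foliate $Q$ by the level sets of
\[
\psi(x):=\sigma(x)+\kappa h(x').
\]
On $U_+\cap Q$ we have $\sigma\le\psi\le(1+\kappa)\sigma$. Define
\[
H_x^\pm:=\{y\in Q:\pm(\psi(y)-\psi(x))>0\},\qquad E:=Q\setminus U_+,\qquad G:=E\setminus U_-.
\]
Thus $G$ is the empty region between the two clusters. A point $x$ will receive flux from $H_x^-$ and send flux to $H_x^+$. The first lemma shows that the flux that $x$ cannot send, because part of $H^+_x$ lies outside $U_+$, is compensated by the flux that it does not receive from $G$.

\begin{lem}\label{l.gap}
For each $\bar\kappa\ge1$ there is $M=M(\bar\kappa)$ such that the following holds if $r$ is sufficiently small and then $\ga$ is sufficiently large. For $\kappa\le\bar\kappa$ and $x\in U_+\cap B_r$ with $\sigma(x)\ge M\ga^{-2}$,
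\[
K_x(G)\ge3K_x(E\cap H_x^+).
\]
\end{lem}

\begin{proof}
Constants in this proof may depend on $\bar\kappa$, but not on $r$ or $M$. Let $D:=x_d-f_+(x')>0$ and $\alpha:=|x'|+\ga^{-1}$. For a fixed fraction of the $y'$ with $|y'-x'|\le\ga^{-1}$, we have $|y'|\ge\alpha/4$. For such $y'$, the points $y$ with
\[
0<f_+(y')-y_d<\min(\ga^{-1},\delta+2h(y'))
\]
lie in $G$, and are within $D+C/\ga$ of $x$. Hence
\begin{equation}\label{e.Glow}
K_x(G)\ge c\,\e^{-\ga D}\min\big(1,\ga(\delta+\alpha^2)\big).
\end{equation}

Now let $y\in E\cap H_x^+$ and $v:=\ga(y'-x')$. Then
\[
D+\delta/2+(1+\kappa)h(x')=\psi(x)<\psi(y)\le\delta/2+(1+\kappa)h(y').
\]
For given $y'$, the coordinate $y_d$ is thus confined to an interval of length at most
\[
\big(C_1\ga^{-1}|v|(|x'|+|y'|)-D\big)_+.
\]
Moreover, $|x'|+|y'|\le\min(3r,2\alpha(1+|v|))$. If $r\le1/(6C_1)$, the interval is therefore empty unless $|v|\ge2\ga D$ and $2C_1\alpha|v|(1+|v|)\ge\ga D$. The first condition gives $K(x,y)\le\ga^d\e^{-\ga D}\e^{-|v|/2}$. The indicator of the second is at most $C(1+|v|)^2\min(1,\alpha/(\ga D))$. Integrating in $y_d$ and then in $v$ yields
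\[
K_x(E\cap H_x^+)\le C\e^{-\ga D}\alpha\min\Big(1,\frac\alpha{\ga D}\Big).
\]
Dividing by \eqref{e.Glow}, we find that
\[
\frac{K_x(E\cap H_x^+)}{K_x(G)}\le C\alpha+C\min\Big(\frac1{\ga(\delta+\alpha^2)^{1/2}},\frac1{\ga^2D}\Big).
\]
Since $M\ga^{-2}\le\sigma(x)\le D+C(\delta+\alpha^2)$, the right side is at most $C(r+\ga^{-1}+M^{-1/2})$ for $M\ge1$. This can be made smaller than $1/3$.
\end{proof}

At depths below $M\ga^{-2}$, we instead compare the incoming flux with the leading term of Lemma~\ref{l.margin}. Here the exact constant matters.

\begin{lem}\label{l.cap}
There is a constant $\kappa_0\in(0,1]$ such that, for $\kappa=\kappa_0$, $\ga\ge C$, and $x\in U_+\cap B_r$ with $\sigma(x)\le M(1)\ga^{-2}$,
\[
K_x(U_+\cap H_x^-)\le(1-c)\,k_0\rho(p)\ga\sigma(x).
\]
\end{lem}

\begin{proof}
For $y\in U_+\cap H_x^-$ we have $(1+\kappa)h(y')<\psi(y)<(1+\kappa)\sigma(x)$. In particular $h(y')\le\sigma(x)$, so $|y'-x'|\le R/\ga$ and $|y|\le R/\ga$, with a constant $R$ that is independent of $r$ and of $\kappa\le1$. For given $y'$, the coordinate $y_d$ lies in an interval of length $(1+\kappa)\sigma(x)$. Hence
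\[
K_x(U_+\cap H_x^-)\le(1+\kappa)(1+C\ga^{-1})\rho(p)\ga\sigma(x)\int_{\{v\in\R^{d-1}:|v|\le R\}}\e^{-|v|}\dif v.
\]
The last integral is strictly less than $k_0$, so it suffices to take $\kappa_0$ small.
\end{proof}

We now fix the parameters. Let $n:=\nabla\psi/|\nabla\psi|$. At the point $p$,
\[
\rho^{-2}\dv(\rho^2n)=b_p+\kappa\tr\nabla^2h(0)\ge-\beta+\kappa/(2\Lambda).
\]
Let $\beta_0:=\kappa_0/(4\Lambda)$. If $\beta\le\beta_0$, we take $\kappa=\kappa_0$ and $M=M(1)$. Otherwise, we take $\kappa=4\Lambda\bar\beta$ and $M=M(\kappa)$, where $\bar\beta\ge1$ is an upper bound on $\beta$ over all admissible measures. Let $A$ be a constant such that $|\nabla_{x'}\psi|\le A|x'|$. We choose the constant $r$ so small that Lemma~\ref{l.gap} applies, that \eqref{e.tau} holds in $Q$, that
\[
\dv(\rho^2n)\ge c\quad\text{and}\quad\e^{A|x_d|}\le2\qquad\text{on }Q,
\]
and that, whenever $\delta\le r^2$, the set
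\[
T_p:=\{x\in U_+\cap B_r:x_d-f_+(x')+|x'|\le r/4\}
\]
satisfies $U_+\cap B_{r/8}\subseteq T_p\subseteq B_{r/2}$.

Take smooth $[0,1]$-valued functions $\zeta_1$ and $\zeta_2$ that equal $1$ on $B_{r/2}$ and $B_{r/16}$, and are supported in $B_{3r/4}$ and $B_{r/8}$, respectively. For a small constant $\eta>0$, the function $\zeta:=(1-\eta)\zeta_1+\eta\zeta_2$ satisfies $\dv(\rho^2\zeta n)\ge c$ on $B_{r/2}$.

The last parameter is the width $\eps\in(0,r/8]$ of the tube. We indicate dependence on it by a subscript. Let $\omega_0$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $\eps$ on $[2,\infty)$. Set
\[
\omega(x):=\omega_0\big(\eps^{-1}|x'|\e^{-Ax_d}\big),\qquad\chi:=\zeta\omega.
\]
Then $\chi=1$ on $B_{\eps/2}$, and $\eps\le\omega\le\eps+\1_{\{|x'|\le4\eps\}}$ on $Q$. Since $\partial_d\psi=1$, the choice of $A$ ensures that $\nabla\omega\cdot n\ge0$. Thus $\dv(\rho^2\chi n)\ge\omega\dv(\rho^2\zeta n)$, and so
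\begin{equation}\label{e.div}
\dv(\rho^2\chi n)\ge c\eps\ \text{ on }B_{r/2},\qquad\dv(\rho^2\chi n)\ge-C(\eps+\1_{\{|x'|\le4\eps\}})\ \text{ on }Q.
\end{equation}
For $x,y\in Q$, define the antisymmetric function
\[
z_p(x,y):=\chi(x)\1_{\{\psi(y)>\psi(x)\}}-\chi(y)\1_{\{\psi(y)<\psi(x)\}}.
\]

Now fix a cluster $U$. Call a neck \emph{narrow} if $U$ is one of its two clusters and its width is at most $r^2$. We carry out the construction at each narrow neck $p$, oriented so that $U_+=U$. The corresponding balls $Q_p$ are disjoint. For $x\in U$, define
\[
z(x,y):=\begin{cases}-1&\text{if }y\notin U,\\z_p(x,y)&\text{if }x,y\in U\cap Q_p\text{ for a narrow neck }p,\\0&\text{otherwise},\end{cases}
\qquad S(x):=\int K(x,y)z(x,y)\dif\mu(y).
\]
Let $\Omega:=U\setminus\bigcup_pT_p$, and let $Y$ be the union of the tubes $\Omega\cap Q_p\cap\{|x'|\le4\eps\}$. Since $\chi\le1-\eta$ outside $B_{r/8}$,
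\begin{equation}\label{e.spare}
|z|\le1\ \text{ on }U\times U,\qquad|z|\le1-\eta\ \text{ on }\Omega\times\Omega.
\end{equation}
The set $\Omega$ does not depend on $\eps$, and it is the image of $U$ under a map with bi-Lipschitz constant at most $C$. Indeed, in each $U\cap B_r(p)$ one can replace the height $D=x_d-f_+(x')$ by $\max(D,D/2+r/4-|x'|)$, which moves no point outside $B_{3r/4}(p)$.

\begin{prop}\label{p.cal}
There is a constant $C_0$, independent of $\eps$, such that the following hold for $\ga\ge C_\eps$.
\begin{enumerate}
\item If $x\in\Omega$, then $S(x)\ge-C_0\ga^{-1}(\eps+\1_Y(x))$.
\item If $x\in T_p$ and $\sigma(x)\ge M\ga^{-2}$, then $S(x)\ge c\eps\ga^{-1}$.
\item If $\beta\le\beta_0$, $x\in T_p$ and $\sigma(x)\le M\ga^{-2}$, then $S(x)\ge c\ga\sigma(x)-C\beta\ga^{-1}-C\ga^{-3}$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1.} We show that at a narrow neck, for $x\in B_r$,
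\begin{equation}\label{e.nmc}
\int_QK(x,y)z_p(x,y)\rho(y)\dif y=\frac{k_1}{\ga\rho(x)}\dv(\rho^2\chi n)(x)+O_\eps(\ga^{-2}).
\end{equation}
This is a weighted form of the usual expansion of nonlocal mean curvature; see \cite{MRT}. Write
\[
z_p(x,y)=\chi(x)\sgn(\psi(y)-\psi(x))+(\chi(x)-\chi(y))\1_{H_x^-}(y),
\]
and use coordinates $y=x+v+tn(x)$ with $v\perp n(x)$. If $H_x^\pm$ were the half-spaces $\{\pm t>0\}$, then by Taylor's formula the two terms would contribute $2k_1\ga^{-1}\chi\,n\cdot\nabla\rho$ and $k_1\ga^{-1}\rho\,n\cdot\nabla\chi$, up to $O_\eps(\ga^{-2})$. The true leaf through $x$ is locally the graph $t=-\frac12v\cdot\Pi v+O(|v|^3)$, where $\tr\Pi=\dv n(x)$. The region between this graph and $\{t=0\}$ changes the second contribution by $O_\eps(\ga^{-2})$, and the first by
\[
\chi(x)\rho(x)\ga^d\int_{\R^{d-1}}\e^{-\ga|v|}\,v\cdot\Pi v\dif v+O(\ga^{-2})=k_1\ga^{-1}\chi\rho\dv n+O(\ga^{-2}).
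\]
Adding the three contributions gives \eqref{e.nmc}.

\emph{Step 2.} We show that, for $x\in U\cap B_r$ with $\sigma(x)\ge M\ga^{-2}$,
\begin{equation}\label{e.Slow}
S(x)\ge\frac{k_1}{\ga\rho(x)}\dv(\rho^2\chi n)(x)-C_\eps\ga^{-2}.
\end{equation}
Up to $O(\e^{-c\ga})$, the difference between $S(x)$ and the left side of \eqref{e.nmc} is
\[
W:=-\int_EK(x,y)z_p(x,y)\rho(y)\dif y-K_x(U_-\cap Q).
\]
It thus suffices to prove that $W\ge-C_\eps\ga^{-2}$. Suppose first that $|x|\le\eps/4$. Then $\chi=1$ within distance $\eps/4$ of $x$. Up to an error that is exponentially small in $\ga$, we get
\[
W=K_x(E)-2K_x(E\cap H_x^+)-K_x(U_-\cap Q)=K_x(G)-2K_x(E\cap H_x^+),
\]
which is nonnegative by Lemma~\ref{l.gap}. Suppose next that $|x|>\eps/4$. Then $\tau(x)\ge c\eps^2$, so $K_x(U_-\cap Q)$ is exponentially small. As $\chi$ is nonnegative, smooth and compactly supported, we have $|\nabla\chi|^2\le C_\eps\chi$, and hence $\chi(y)\ge\frac12\chi(x)-C_\eps|x-y|^2$. Therefore
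\[
W\ge\tfrac12\chi(x)\big(K_x(E)-3K_x(E\cap H_x^+)\big)-C_\eps\ga^{-2},
\]
and Lemma~\ref{l.gap} applies again.

\emph{Step 3.} We prove (1) and (2). Combining \eqref{e.Slow} with \eqref{e.div} gives (2). It also gives (1) for $x\in\Omega\cap B_r(p)$ with $p$ narrow, since then $\sigma(x)\ge cr^2$. Any other point $x\in U$ is at distance at least $c$ from $P$, because a point of $U$ near a neck of width $\delta>r^2$ has $|\sigma(x)|\ge r^2/2$. Thus $\tau(x)\ge c$. Such a point is also at distance at least $r/4$ from the support of each $\chi$. Hence $|S(x)|\le C\e^{-c\ga}$, which completes the proof of (1).

\emph{Step 4.} In case (3), we have $|x|\le C/\ga$ by \eqref{e.sigma}, and so $\chi(x)=1$. Therefore
\[
S(x)\ge K_x(U_+)-K_x(U_-)-2K_x(U_+\cap H_x^-)-C\e^{-c\ga}.
\]
By Lemmas~\ref{l.margin} and~\ref{l.cap}, and since $\ga^2\sigma\le M$, this is at least
\[
c\ga\sigma-C\beta\ga^{-1}-C\big(\sigma+\ga^{-1}\sigma^{1/2}+\ga^{-3}\big).
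\]
The term $C\sigma$ is absorbed for large $\ga$. The term $\ga^{-1}\sigma^{1/2}=(\ga\sigma)^{1/2}(\ga^{-3})^{1/2}$ is handled by Young's inequality.
\end{proof}

\section{Proof of Theorem~\ref{t.main}}\label{s.main}

Fix a cluster $U$, and keep the notation of Section~\ref{s.cal}. We will choose a small constant $\eps$ in Step 2, independently of all other choices, and a large constant $C_*$ in Step 1. We assume that $\la$, $\ga$ and $N/(\ga^{d+2}\log N)$ are large in terms of these two constants, as the hypotheses allow. In particular, with
\[
\xi:=(\ga^d\log N/N)^{1/2},
\]
the product $\ga\xi$ is as small as we wish, and $\theta\le C\ga^{-2}$.

The \emph{cap} at a narrow neck $p$ is the set $\{x\in U\cap Q_p:\psi(x)\le C_*\theta\}$. By \eqref{e.sigma} it lies in $B_{\eps/2}(p)$, where $\chi=1$, and by \eqref{e.tau} we have $\tau\le2C_*\theta$ on it. Let $I$ be the set of indices $i$ such that $X_i$ belongs to $U$ but to no cap. It includes every $i$ with $X_i\in\Omega$. We will show that $u$ is constant on $I$. For $i\in I$, write $z_{ij}:=z(X_i,X_j)$ and $S_i:=\frac1N\sum_jK_{ij}z_{ij}$.

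\emph{Step 1.} We show that with probability at least $1-C\e^{-s}$, for every $i\in I$,
\begin{equation}\label{e.emp}
\frac{2\Lambda}{\la\ga}+\ga^{-3}-S_i\le2C_0\ga^{-1}\big(\eps\1_\Omega(X_i)+\1_Y(X_i)\big).
\end{equation}
We use Bernstein's inequality in the following form. If $|F|\le C\ga^d$, $\int F^2\dif\mu\le Cv^2\ga^d$ and $q\ge1$, then with probability at least $1-2\e^{-q}$,
\begin{equation}\label{e.bern}
\Big|\int F\dif(\mu_N-\mu)\Big|\le Cv\Big(\frac{q\ga^d}N\Big)^{1/2}+\frac{Cq\ga^d}N.
\end{equation}
By conditioning, this remains true if $F$ and $v$ depend on one of the datapoints. Take $F=K(X_i,\cdot)z(X_i,\cdot)$, $v=1$ and $q=2\log N$. Outside an event of probability $2/N\le2\e^{-s}$, we get $|S_i-S(X_i)|\le C\xi$ for all $i\in I$. Since $\ga\xi$, $\la^{-1}$ and $\ga^{-1}$ are small compared with $\eps$, parts (1) and (2) of Proposition~\ref{p.cal} yield \eqref{e.emp} for the points that they cover.

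It remains to consider $i\in I$ such that $x:=X_i\in T_p$ and $\sigma:=\sigma(x)\le M\ga^{-2}$. Since $x$ is not in the cap, $\sigma\ge C_*\theta/(1+\kappa)$. If $\beta>\beta_0$, then $\theta\ge\beta_0\ga^{-2}$, and there is no such point once $C_*$ is large. We may thus assume that $\beta\le\beta_0$, and also that $\sigma\ge\ga^{-4}$.

All such points $x$ see nearly the same fluctuation, namely that of $\Phi:=K(p,\cdot)(2\1_U-1)$. Indeed, since $\ga|x|\le C\ga\sigma^{1/2}\le C$, we have
\[
|K(x,\cdot)-K(p,\cdot)|\le C\ga\sigma^{1/2}K(p,\cdot).
\]
Moreover, $z(x,\cdot)=2\1_U-1$ almost everywhere outside $(U\cap H_x^-)\cup(U\setminus Q_p)$. By Lemma~\ref{l.cap} and \eqref{e.tail}, the function $F:=K(x,\cdot)z(x,\cdot)-\Phi$ therefore satisfies
\[
\int F^2\dif\mu\le C\ga^d(\ga^2\sigma+\ga\sigma+\e^{-c\ga})\le C\ga^{d+2}\sigma.
\]
Apply \eqref{e.bern} to each such $F$ with $q=2\log N$, and to $\Phi$ with $q=s$. Outside an event of probability $C\e^{-s}$,
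\[
|S_i-S(x)|\le C\big(\ga\xi\sigma^{1/2}+\xi^2+(s\ga^d/N)^{1/2}\big).
\]
By Proposition~\ref{p.cal}(3), Young's inequality and \eqref{e.theta}, the left side of \eqref{e.emp} is then at most $C\ga\theta-c\ga\sigma$. This is negative if $C_*$ is large, so \eqref{e.emp} holds.

\emph{Step 2.} Assume \eqref{e.emp} and the conclusions of Lemma~\ref{l.sample}. Let $a$ be the point given by part (2) of that lemma for $v=u$, and let $\phi_i:=|u_i-a|$. We show that
\begin{equation}\label{e.key}
\frac1N\sum_{i\in I}\phi_i\Big(\frac{2\Lambda}{\la\ga}+\frac1N\sum_{j\notin I}K_{ij}\Big)\le\frac1{2N^2}\sum_{i,j\in I}K_{ij}|u_i-u_j|.
\end{equation}
Let $i\in I$ and $j\notin I$. If $X_j\notin U$, then $z_{ij}=-1$. The same is true if $X_j$ is in the cap at $p$ and $X_i\in Q_p$, because then $\psi(X_j)<\psi(X_i)$ and $\chi(X_j)=1$. In the remaining case, $z_{ij}=0$ and $K_{ij}\le\ga^d\e^{-r\ga}\le\ga^{-3}$. Hence
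\[
\frac1N\sum_{j\notin I}K_{ij}\le\frac1N\sum_{j\in I}K_{ij}z_{ij}+\ga^{-3}-S_i.
\]
By \eqref{e.emp}, the left side of \eqref{e.key} is thus at most
\begin{equation}\label{e.two}
\frac1{N^2}\sum_{i,j\in I}K_{ij}z_{ij}\phi_i+\frac{2C_0}{\ga N}\Big(\eps\sum_{X_i\in\Omega}\phi_i+\sum_{X_i\in Y}\phi_i\Big).
\end{equation}
By antisymmetry and \eqref{e.spare}, the first term equals
\[
\frac1{2N^2}\sum_{i,j\in I}K_{ij}z_{ij}(\phi_i-\phi_j)\le\frac1{2N^2}\sum_{i,j\in I}K_{ij}|u_i-u_j|-\frac\eta{2\ga}\mathcal E_\Omega(u).
\]
For $\ga\ge\eps^{-1}$ we have $|Y_{1/\ga}|\le C\eps^{d-1}$. By Lemma~\ref{l.sample}(2), the second term of \eqref{e.two} is at most $C\eps^{1/2}\ga^{-1}\mathcal E_\Omega(u)$, with $C$ independent of $\eps$. Choosing $\eps$ so that $C\eps^{1/2}\le\eta/2$ gives \eqref{e.key}.

\emph{Step 3.} We show that $u_i=a$ for all $i\in I$. Projection onto the convex hull of the data does not increase $J$, so the points $u_i$ and $a$ lie in $B_\Lambda(0)$. Let $\tilde u$ be obtained from $u$ by replacing $u_i$ with $a$ for each $i\in I$. Then
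\[
J(\tilde u)-J(u)\le\frac{4\Lambda}N\sum_{i\in I}\phi_i+\frac{2\la\ga}{N^2}\sum_{i\in I,\,j\notin I}K_{ij}\phi_i-\frac{\la\ga}{N^2}\sum_{i,j\in I}K_{ij}|u_i-u_j|,
\]
which is nonpositive by \eqref{e.key}. The minimizer is unique, so $\tilde u=u$.

\emph{Step 4.} It remains to locate $a$. Adding a common vector to all the $u_i$ with $X_i\in U$ cannot decrease $J$. Together with Lemma~\ref{l.sample}(1), this gives
\[
\Big|\frac1N\sum_{X_i\in U}(u_i-X_i)\Big|\le\frac{\la\ga}{N^2}\sum_{X_i\in U,\,X_j\notin U}K_{ij}\le C\la\ga^{-(d-1)/2}.
\]
The caps lie in $\{\tau\le\ga^{-1}\}$, which has $\mu_N$-measure at most $C\ga^{-(d+1)/2}$. By Hoeffding's inequality, with probability at least $1-C/N$ we have $\mu_N(U)\ge c$, and the empirical centroid of $U$ is within $C(\log N/N)^{1/2}\le C\ga^{-(d+2)/2}$ of $\cent_\mu(U)$. Therefore $|a-\cent_\mu(U)|\le C\la\ga^{-(d-1)/2}$. A union bound over the clusters completes the proof. \qed

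\begin{rem}
Suppose that each cluster has its own density $\rho_\ell$ obeying the bounds in (A1), so that the density may jump across a neck. Then Theorem~\ref{t.main} holds with $\theta$ replaced by $\ga^{-1}\log\ga$. To see this, use $\rho=\rho_\ell$ and the larger value of $\kappa$ in the construction for $U_\ell$. Outside the enlarged caps, the other clusters contribute at most $\ga^{-2}$ to $|S|$ by \eqref{e.tail}, whichever density they carry. Parts (1) and (2) of Proposition~\ref{p.cal} thus remain valid there, and part (3) is not needed.
\end{rem}

\section{Proof of Theorem~\ref{t.sharp}}\label{s.sharp}

\begin{proof}[Proof of the positive statements]
For (1), apply Theorem~\ref{t.main} with \eqref{e.choice} and $s=\log N$. Then $\theta\le C\ga^{-4}\log N$, and $\la\ga^{-(d-1)/2}\le1/\log N$ because $d\ge5$. By \eqref{e.vol}, the probability that some datapoint has $\tau(X_i)\le C\theta$ is at most
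\[
CN(\ga^{-4}\log N)^{(d+1)/2}=CN^{-(d-4)/(d+6)}(\log N)^{(d+1)/2}.
\]
For (2), suppose that $R_N:=N^{(d+3)/(4d+2)}\Delta\to\infty$, and take
\[
\ga=N^{1/(2d+1)},\qquad s=\min(R_N^{1/2},\log N),\qquad\la=s^{-1}\ga^{(d-1)/2}.
\]
Then $\theta\le Cs\ga^{-(d+3)/2}=o(\Delta)$, while $\tau\ge\Delta$ everywhere. For (3), take $s=\log N$, $\la$ a large constant, and $\ga$ a small constant multiple of $(N/\log N)^{1/(d+2)}$, so that $\theta\le C(\log N/N)^{2/(d+2)}$.
\end{proof}

\begin{proof}[Proof of the negative statements]
Define
\[
(t,\ga_*):=\begin{cases}\big(N^{-(d+3)/(4d+2)},\,N^{1/(2d+1)}\big)&\text{in case (2)},\\\big(N^{-2/(d+2)},\,N^{1/(d+2)}\big)&\text{in case (3)}.\end{cases}
\]
In both cases $N^{-2/(d+1)}\le t\le N^{-1/d}$; in case (2), the first inequality uses $d\le4$. We pass freely to subsequences, and let constants depend on the sequences under consideration. In case (2) we may assume that $\Delta\le Ct$. By (A2), \eqref{e.sigma} and \eqref{e.tau}, there is then a neck $p$ of width $\delta\le Ct$. In case (3) such a neck is given, and we orient it so that $b_p\le-c$.

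Suppose that recovery is possible. Let $\mathcal R$ be the event that $u$ is constant on each cluster and that its values $y_\pm$ on $U_\pm$ satisfy $|y_+-y_-|\ge1/(2\Lambda)$. Then $\mathbf P(\mathcal R)\to1$. We will obtain a contradiction for each possible behavior of $\ga$.

\emph{Step 1.} We record some consequences of $\mathcal R$. Since $J(u)\le J(0)\le\Lambda^2$,
\begin{equation}\label{e.energy}
\frac{\la\ga}{N^2}\sum_{X_i\in U_+,\,X_j\in U_-}K_{ij}\le C.
\end{equation}
Next, let $x=X_i\in U_+$ and $x^*=X_j\in U_-$ satisfy $|x-x^*|\le1/(4\Lambda)$. Define
\[
g:=\frac1N\sum_{k\ne i}K_{ik}\big(1-2\1_{U_-}(X_k)\big),\qquad g^*:=\frac1N\sum_{k\ne j}K_{jk}\big(1-2\1_{U_+}(X_k)\big).
\]
Let $e$ be the unit vector in the direction of $y_--y_+$. Moving $u_i$ in the direction $e$ cannot decrease $J$, so $\la\ga g\ge(x-y_+)\cdot e$. Similarly, $\la\ga g^*\ge(y_--x^*)\cdot e$. Hence $\la\ga g\ge-2\Lambda$, and, with $B:=8\Lambda^2$,
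\begin{equation}\label{e.nec}
\la\ga(g+g^*)\ge\frac1{4\Lambda},\qquad Z:=g+B(g+g^*)\ge0.
\end{equation}

The sets
\[
R_\pm:=\{y\in U_\pm\cap B_{1/\Lambda}:|\sigma(y)|\le\delta/2+N^{-2/(d+1)}\}
\]
have measure between $c/N$ and $C/N$. The event $\mathcal A$ that each of them contains exactly one datapoint thus has probability at least $c$. In Steps 2 and 3, we condition on $\mathcal A$ and let $x,x^*$ be these two datapoints. They satisfy $|\sigma(x)|+|\sigma(x^*)|\le Ct$ and $|x-x^*|\le Ct^{1/2}$. Given their indices and positions, the other datapoints are independent, with law $\mu$ conditioned on avoiding $R_+\cup R_-$.

\emph{Step 2.} We rule out that $\ga$ is bounded. In that case $K_{ij}\ge c\ga^d$, so \eqref{e.energy} gives $\la\ga^{d+1}\le C$ with probability tending to one. The point $y_+=u_i$ minimizes
\[
\Psi_x(v):=|v-x|^2+\frac{2\la\ga}N\sum_kK(x,X_k)|v-u_k|,
\]
since it minimizes both the term $k=i$ and the sum of all other terms. By uniform convexity, $\Psi_x(y_-)-\Psi_x(y_+)\ge|y_+-y_-|^2$. Likewise, $\Psi_{x^*}(y_+)-\Psi_{x^*}(y_-)\ge|y_+-y_-|^2$. The function $\Psi_x-\Psi_{x^*}$ has Lipschitz constant at most $2(1+\la\ga^{d+2})|x-x^*|$. Adding the two inequalities gives $|y_+-y_-|\le C|x-x^*|\to0$, which contradicts $\mathcal R$.

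\emph{Step 3.} We rule out that $\ga\to\infty$ and $\nu:=(\ga^d/N)^{1/2}\to0$. In that case $\ga t\to0$. By Lemma~\ref{l.margin}, the conditional means of $g$ and $g^*$ are, respectively,
\begin{equation}\label{e.mean}
\pm k_1\rho(p)b_p\ga^{-1}+O(\ga t+\ga^{-3}+\nu^2),
\end{equation}
where the term $\nu^2$ accounts for the conditioning. Their conditional variances are at most $C\nu^2$.

Each of the other datapoints contributes $F(X_k)/N$ to $Z$, where
\[
F:=(B+1)K(x,\cdot)(1-2\1_{U_-})+BK(x^*,\cdot)(1-2\1_{U_+}).
\]
We have $|F|\le C\ga^d$ and $\int|F|\dif\mu\le C$. For a small constant $c_1$, on the set $U_+\cap B_{c_1/\ga}(x)$ we have $F\ge\ga^d((B+1)\e^{-c_1}-B)\ge\ga^d/2$. This set has measure at least $c\ga^{-d}\gg1/N$, so the conditional variance of $F(X_k)$ is at least $c\ga^d$. Thus $Z$ has conditional standard deviation at least $c\nu$, and the Berry--Esseen theorem applies to it with error $O(\nu)$. Consequently, if the conditional mean of $Z$ is at most $C\nu$, then $Z<0$ with probability at least $c$, contradicting \eqref{e.nec}.

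The conditional mean of $Z$ is given by \eqref{e.mean} with the plus sign, and $b_p\le0$. If $\ga\ge c\ga_*$, then
\[
\ga t/\nu=(\ga_*/\ga)^{d/2-1}\le C,\qquad\ga^{-3}/\nu=(N\ga^{-d-6})^{1/2}\le C,
\]
so this mean is at most $C\nu$. If $\ga/\ga_*\to0$ in case (3), then $\ga t=\ga^{-1}(\ga/\ga_*)^2$ and $\ga^{-3}$ are both $o(|b_p|\ga^{-1})$, so the mean is again at most $C\nu$.

There remains case (2) with $\ga/\ga_*\to0$. Here $b_p=0$, and
\[
\ga t=\ga^{-(d+1)/2}(\ga/\ga_*)^{(d+3)/2},\qquad\nu=\ga^{-(d+1)/2}(\ga/\ga_*)^{(2d+1)/2}.
\]
Also $\ga^{-3}=o(\ga^{-(d+1)/2})$, since $d\le4$. By \eqref{e.mean} and Chebyshev's inequality, $\ga^{(d+1)/2}(g+g^*)\to0$ in probability. On the other hand, \eqref{e.energy} and the lower bound in Lemma~\ref{l.sample}(1) give $\la\ga\le C\ga^{(d+1)/2}$ with probability tending to one. This contradicts the first inequality in \eqref{e.nec}.

\emph{Step 4.} Finally, we rule out that $\ga a\ge c$, where $a:=N^{-1/d}$. Since $\delta\le Ca$, there is $C_2$ such that both sets $U_\pm\cap B_{C_2a}$ have measure at least $c/N$. Fix $R\ge2C_2$. With probability bounded away from zero, each of these sets contains exactly one datapoint, now denoted by $x$ and $x^*$, and $B_{Ra}$ contains no other datapoint. Conditionally on this event and on $x,x^*$, the expectation of
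\[
\sum_{X_k\notin B_{Ra}}\big(\e^{-\ga|x-X_k|}+\e^{-\ga|x^*-X_k|}\big)
\]
is at most $CN\ga^{-d}\e^{-R\ga a/4}\le C\e^{-R\ga a/4}$, by \eqref{e.tail}. Since $\ga a\ge c$, we can fix $R$ so large that this is at most $\frac12\e^{-2C_2\ga a}\le\frac12\e^{-\ga|x-x^*|}$. By Markov's inequality, $g$ and $g^*$ are then both negative with conditional probability at least $1/2$. This contradicts \eqref{e.nec}.

Every sequence $(\ga_N)$ has a subsequence covered by Step 2, 3 or 4, so the proof is complete.
\end{proof}

\end{document}
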